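# The Sample Complexity of Intervention Generalization in Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When $K$ confounded actions contribute additively to an outcome, their joint interventional effect is identifiable from observational data and single-variable interventions (Kekić, Garrido Mejia and Schölkopf, 2025). We determine how far this result extends to finite samples, for binary actions with propensities bounded away from zero and experiments that set at most $s$ actions at a time. There is a threshold at one half of the actions. For $s=\lfloor\alpha K\rfloor$, the worst-case sample complexity is exponential in $K$ if $\alpha<1/2$ and polynomial if $\alpha>1/2$. If the observational distribution is known exactly, the number of interventional samples needed is $\exp(\Theta(K/(s+\sqrt K)))$, up to polynomial factors. We find the exact constant in this exponent on both sides of $s=\sqrt K$. All lower bounds allow adaptive experiments, and they hold already for estimating the effect of one action.

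## 1 Introduction

Randomizing many actions at once is often impractical. Consider a hospital that makes $K$ consecutive treatment decisions for each patient. A trial may override a few of them. The rest stay with the physicians, who react both to earlier decisions and to information that is never recorded.

Kekić et al. (2025) showed that overriding one decision at a time is enough in principle. If the outcome is additive and each action has its own hidden confounder, then $K+1$ data distributions determine the effect of every joint intervention. Their theorem concerns infinite data. Their simulations show a loss of efficiency relative to joint randomization, and they leave finite-sample guarantees open.

An additive effect of $K$ binary actions has only $K+1$ parameters, so joint randomization learns it from polynomially many samples. We therefore ask: *How many actions must be set at once to keep the number of samples polynomial?* Observational records are usually much cheaper than experiments, so we also ask: *How much would unlimited observational data help?*

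Our contributions are as follows.

1. We prove an exponential lower bound for experiments on any fraction $\alpha<1/2$ of the actions, and give an estimator with polynomial sample complexity for any $\alpha>1/2$ (Theorem 1).
2. We prove matching upper and lower bounds when the observational distribution is known. Polynomially many samples then suffice exactly when $s=\Omega(K/\log K)$ (Theorem 2).
3. We determine, including the constant in the exponent, how collinear binary actions can be under strong positivity (Corollary 1).

The table shows the resulting sample complexities at small fixed accuracy. Propensities lie in $[\eta,1-\eta]$, and $I=I(\eta)$ is the constant in (3).

| Actions set at once | All samples counted | Observational distribution known |
|---|---|---|
| $1\le s\ll\sqrt K$ | $e^{\Theta(K)}$ | $e^{(2+o(1))\sqrt{IK}}$ |
| $\sqrt K\ll s\ll K/\log K$ | $e^{\Theta(K)}$ | $(2-2\eta)^{(2+o(1))K/s}$ |
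| $s=\lfloor\alpha K\rfloor$, $0<\alpha<1/2$ | $e^{\Theta(K)}$ | polynomial |
| $s=\lfloor\alpha K\rfloor$, $\alpha>1/2$ | polynomial | polynomial |

## 2 Problem Statement

### 2.1 Background and Notation

For a vector $a$, we write $a_S$, $a_{<k}$ and $a_{\le k}$ for its subvectors. The intervention $\mathrm{do}(a_S)$ replaces the assignments of the actions in $S$ by constants. We put $x(a)=(1,a_1,\dots,a_K)$ and $y_+=\max(y,0)$. Logarithms are natural. The constants $c,C>0$ depend only on $\eta$ and may change between occurrences.

### 2.2 Setting

We use the additive model of Kekić et al. with $K\ge2$ actions $A_k\in\{-1,+1\}$ in a known causal order:

$$
Y:=\sum_{k=1}^K f_k(A_k,C_k)+U,\qquad A_k:=g_k(A_{<k},C_k,V_k). \tag{1}
$$

The confounders $C_k$ and the noise variables $V_k,U$ are unobserved and mutually independent. The target is the joint interventional effect

$$
\mu(a)=\mathbb E[Y\mid \mathrm{do}(a)]=\theta_0+\sum_{k=1}^K\theta_ka_k=\theta\cdot x(a). \tag{2}
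$$

To obtain a sample, the learner chooses a set $S$ with $|S|\le s$ and values $a_S$. It then sees a fresh draw of $(A,Y)$ under $\mathrm{do}(a_S)$. The choice may be random and may depend on all earlier samples. Choosing $S=\emptyset$ gives an observational sample.

**Sample complexity.** Let $N(K,s,\varepsilon)$ be the least positive number of samples with which some learner achieves

$$\max_a|\hat\mu(a)-\mu(a)|\le\varepsilon$$

with probability at least $2/3$, in every model (1) satisfying the assumptions of Section 5. Define $N^{\mathrm{obs}}(K,s,\varepsilon)$ in the same way for a learner that is also given the exact observational distribution of $(A,Y)$. Throughout, $1\le s\le K$ and $0<\varepsilon\le1$.

Our lower bounds concern the single coefficient $\theta_1$. They therefore also apply to the root mean squared error of $\hat\mu$ at a uniformly random $a$.

## 3 Related Work

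The closest work is that of Kekić et al. (2025). We use their model and their decomposition of conditional means (Lemma 1). Saengkyongam and Silva (2020) identify joint effects under additive Gaussian noise, and Bravo-Hermsdorff et al. (2023) do so through factor graphs. Jung et al. (2023) give multiply robust estimators that combine experiments. These papers do not determine how the sample complexity depends on $K$ and $s$, and we know of no published result that does so for (1).

It is known that identifiable effects can be hard to estimate. Schulman and Srivastava (2016) construct semi-Markovian models in which identification is severely ill-conditioned. Bhattacharyya et al. (2020) give sample bounds for atomic interventions on graphs with bounded in-degree and bounded confounded components. Malek et al. (2023) exploit additive outcomes in causal bandits, using interventions on all variables. Recent minimax analyses treat high-dimensional treatments (Kramer et al., 2026) and additive regression with dependent designs (Ferrere et al., 2026), without a limit on experiment size.

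Several ingredients of our proofs are borrowed.

- Hiding confounding in a randomly chosen propensity function goes back to Robins and Ritov (1997); see also Zeng et al. (2024). Our added difficulty is that the learner can intervene on the confounded actions. We handle it with a stopping rule modeled on the identity of Wald (1944).
- Copying one unit's actions to another resembles the yoked control design (Church, 1964).
- Strong positivity makes the actions a source in the sense of Santha and Vazirani (1986).
- The mechanism behind Theorem 2 is a weighted form of the biased coin design of Efron (1971). Gurel-Gurevich et al. (2014) study a related localization question for controlled martingales.

## 4 General Non-Learnability

Kekić et al. assume that the actions have the same support in all regimes. This alone gives no uniform sample bound.

**Example 1.** Let $A_1=+1$ with probability $p>0$, and let $A_2$ be a fair coin. In the first model, $f_1=0$ and $f_2$ is standard Laplace noise. In the second, $f_1(a_1)=0.1\cdot\mathbf 1\{a_1=1\}$, and $f_2$ is standard Laplace when $A_2$ is set. When $A_2$ is not set, confounding shifts the conditional law of $f_2$ by $-f_1(a_1)$. Lemma 2 shows that such a model exists.

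The joint effects of the two models differ by $0.1$ when $a_1=1$. Their data agree under observation and under interventions on $A_1$. Under interventions on $A_2$, they differ only when $A_1=+1$. Telling the models apart with $s=1$ thus takes $\Omega(1/p)$ samples.

## 5 Assumptions

We exclude rare actions of this kind, and we fix the scale of the outcome.

**Assumption 1 (Strong Positivity).** For a fixed $\eta\in(0,1/2)$, all observational propensities $\pi_k(a_k\mid a_{<k})=P(A_k=a_k\mid A_{<k}=a_{<k})$ lie in $[\eta,1-\eta]$.

**Assumption 2 (Outcome Scale).** For all $S$ and $a$, we have $\mathbb E[Y^2\mid\mathrm{do}(a_S),A=a]\le1$.

Assumption 1 implies the common support condition when interventions are randomized. Assumption 2 implies $\|\theta\|_1=\max_a|\mu(a)|\le1$. In the hard instances for both theorems, the propensities remain in $[\eta/2,1-\eta/2]$ even after conditioning on the confounders.

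We write

$$
b=1-2\eta,\quad \Lambda(t)=\log\big(\eta e^t+(1-\eta)e^{-t}\big),\quad t_*=\log\frac{1-\eta}{\eta},\quad I=\int_0^{t_*}\frac{-\Lambda(t)}{t}\,dt. \tag{3}
$$

The function $\Lambda$ is convex and vanishes at $0$ and $t_*$, so $I>0$. For example, $I\approx0.28$ when $\eta=1/4$.

## 6 Theoretical Results

### 6.1 A Threshold at Half of the Actions

**Theorem 1 (Threshold).**

(a) Let $d=\lfloor K/2\rfloor-s\ge1$ and $\varepsilon\le\eta bd/(400K)$. Then
$$
\tfrac14\exp\Big(\frac{b^2d^2}{4K}\Big)\le N(K,s,\varepsilon)\le\varepsilon^{-2}K^C\eta^{-K}.
$$

(b) If $s\ge K/2$, then $N(K,s,\varepsilon)\le\varepsilon^{-2}e^{C\sqrt K}$. If $s>K/2$, then also
$$
N(K,s,\varepsilon)\le\varepsilon^{-2}K^{CK/(2s-K)}.
$$

*Proof sketch.* In (a), the first half of the actions selects a hidden preferred value for each action in the second half. Each action in the second half adds a little confounding bias, and together these biases imitate an effect of $A_1$. The learner can remove a bias by setting its action, so the model must make up for the removed biases without knowing $S$.

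To do so, it counts agreements minus disagreements with the preferred values, and adds bias until this count reaches a fixed level. Free actions move the count up on average, while intervened actions do not move it on average. The expected total bias is therefore almost independent of $S$. A multiplicative form of this argument matches the entire outcome distribution.

In (b), we record the first $s$ actions of one unit and impose them on a second unit. The two units have the same action distribution, so comparing them measures the bias of those $s$ actions. No propensity has to be estimated. Randomizing the other $K-s\le s$ actions removes the remaining bias. Appendix A contains the full proof.

In the instances for (a), the actions left free are indistinguishable from independent fair coins until exponentially many samples have been drawn. An overlap or collinearity diagnostic would give no warning.

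### 6.2 Unlimited Observational Data

**Theorem 2 (Known Observational Distribution).** There is $\varepsilon_0=\varepsilon_0(\eta)>0$ such that, for all $\varepsilon\le\varepsilon_0$,

$$
K^{-C}\exp\Big(\frac{cK}{s+\sqrt K}\Big)\le N^{\mathrm{obs}}(K,s,\varepsilon)\le\frac{K^C}{\varepsilon^2}\exp\Big(\frac{CK}{s+\sqrt K}\Big).
$$

For fixed $\varepsilon\le\varepsilon_0$ and $K\to\infty$,

$$
\log N^{\mathrm{obs}}(K,s,\varepsilon)=
\begin{cases}
(2+o(1))\sqrt{IK}, & s=o(\sqrt K),\\[4pt]
(2+o(1))\dfrac Ks\log(2-2\eta), & \sqrt K\ll s\ll K/\log K.
\end{cases}
$$

*Proof sketch.* Known propensities allow the biases to be removed one at a time with bounded importance weights. What remains is a linear regression, whose cost is governed by the least variable linear combination of the actions.

For the lower bound, each action tends to cancel a weighted sum of the earlier ones. Decreasing weights make the cancellation ever more precise, but it fails too often if they decrease too fast. For small $s$, the best compromise is $w_k\propto\exp\sqrt{I(K-k)}$. An averaging argument over scales shows that no choice of weights or mechanisms does better. Appendix B contains the full proof.

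### 6.3 Collinearity under Strong Positivity

**Corollary 1.** Over all distributions on $\{-1,+1\}^K$ satisfying Assumption 1,

$$
\min\lambda_{\min}(\operatorname{Cov}A)=\exp\big(-(2+o(1))\sqrt{IK}\big).
$$

For independent actions, this eigenvalue is at least $4\eta(1-\eta)$. The corollary is proved in Appendix C.

## 7 Discussion and Outlook

Additivity reduces the experiment size needed for identification from $K$ to one. For estimation with polynomially many samples, it reduces the size only to about $K/2$. Exact knowledge of the observational distribution lowers it to order $K/\log K$, and no further.

These are worst-case statements. Both constructions use dense graphs among the actions, and the mechanisms in Theorem 1(a) have exponentially long descriptions. They do not conflict with the good performance that Kekić et al. observe for a few actions. They show that a polynomial guarantee for single-variable interventions needs further assumptions. Lemma 5 gives a sufficient pair: known propensities and a well-conditioned second-moment matrix of the actions.

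We have not determined the base of the exponential in Theorem 1(a), the exact behavior near $s=K/2$, or the leading constant in Theorem 2 when $s$ is of order $\sqrt K$.

## Appendix A: Proof of Theorem 1

### A.1 Lemmas

The first lemma restates the decomposition of Kekić et al.

**Lemma 1.** Under $\mathrm{do}(a_S)$, the free actions have probability $\prod_{k\notin S}\pi_k(a_k\mid a_{<k})$. Given $A=a$, the confounders are independent. For $k\in S$, $C_k$ has its marginal law. For $k\notin S$, its law depends on $a_{\le k}$ but not on $S$. Consequently there are functions $\beta_k$ with

$$
\mathbb E[Y\mid\mathrm{do}(a_S),A=a]=\mu(a)+\sum_{k\notin S}\beta_k(a_{\le k}). \tag{4}
$$

*Proof.* The joint law of the confounders and the free actions is $\prod_kP(dc_k)\prod_{k\notin S}P(a_k\mid a_{<k},c_k)$. For fixed $a$, this factorizes over the $c_k$. Take $\beta_k$ to be the observational conditional mean of $f_k(a_k,C_k)$ minus its marginal mean. ∎

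**Lemma 2.** Choose positive propensities $\pi_k$ and laws $\nu_k^+,\nu_k^-$ on $\mathbb R$. For each $a_{\le k}$, choose a probability density $L_k(\cdot\mid a_{\le k})$ with respect to $\nu_k^{a_k}$, such that $|L_k-1|\le\min_{a}\pi_k(a\mid a_{<k})$. Then some model (1) with $U=0$ has these propensities, and its term $f_k$ has the following conditional law given $A=a$:

- $\nu_k^{a_k}$ if $k\in S$;
- $L_k(\cdot\mid a_{\le k})\,\nu_k^{a_k}$ if $k\notin S$.

*Proof.* Let $C_k=(C_k^+,C_k^-)$ have independent components with laws $\nu_k^\pm$; the pair can be encoded as one real number. Put $f_k(\pm1,C_k)=C_k^\pm$. Suppressing $k$ and $a_{<k}$, define

$$
P(A=a\mid C)=\pi(a)+\pi(a)\big(L(C^a\mid a)-1\big)-\pi(-a)\big(L(C^{-a}\mid -a)-1\big).
$$

These two numbers sum to one and differ from $\pi(a)$ by at most $\sup|L-1|$, so they are probabilities. Integrating out $C^{-a}$ leaves $\pi(a)L(C^a\mid a)$. Bayes' rule and Lemma 1 finish the proof. ∎

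### A.2 Proof of part (a)

**Upper bound.** By (4), $\mu(a)$ is the sum of the $K$ single-interventional conditional means at $a$, minus $K-1$ times the observational one. This is the estimator of Kekić et al. It suffices to evaluate it at the all-ones vector and its $K$ neighbors, since these values determine $\theta$. Each sample hits the required vector with probability at least $\eta^K$. Chebyshev's inequality and a union bound over these $(K+1)^2$ conditional means give the claim.

**Lower bound.** If $bd<2$, the claimed bound is less than one, so assume $bd\ge2$. Put

$$
m=\lfloor K/2\rfloor,\qquad h=\lfloor bd/2\rfloor,\qquad \kappa=\eta/12,\qquad \omega=\kappa/m.
$$

*Step 1: The actions.* The first $K-m$ actions are independent fair coins, which we call the seed. Denote the last $m$ actions by $\tilde A_1,\dots,\tilde A_m$. For an intervention set $S$, let $\tilde S\subseteq\{1,\dots,m\}$ index those among them that are set.

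Fix a function $R$ from seeds to $\{-1,+1\}^m$. Given the earlier actions, $\tilde A_k$ equals $R_k(\text{seed})$ with probability $1-\eta$. Let $X_k=R_k(\text{seed})\tilde A_k$, and define a walk absorbed at zero:

$$
D_0=h,\qquad D_k=D_{k-1}-X_k\mathbf 1\{D_{k-1}>0\}.
$$

*Step 2: The confounding.* We identify signed measures on $\{0,1,\dots\}$ with their generating functions, so that products are convolutions. We use the submultiplicative norm $\|\sum_jc_jz^j\|=\sum_j|c_j|2^j$. Set

$$
G_k(z)=1+\omega D_k(z-1),\qquad \psi_k=G_{k-1}/G_k.
$$

Since $0\le D_k\le2m$, we have $\|G_k-1\|\le6\kappa\le1/4$. Thus $\|1/G_k\|\le2$ and $\|\psi_k-1\|\le6\omega$. Also $\psi_k(1)=1$.

Let $\nu(0)=1-1/m$ and $\nu(j)=2^{-j}/m$ for $j\ge1$. Then $2^{-j}/m\le\nu(j)\le2^{-j}$ for all $j\ge0$. Hence the mass that $\nu\psi_k$ puts on $j$ differs from $\nu(j)$ by at most

$$
2^{-j}\|\psi_k-1\|\le6\kappa\,\nu(j)=\tfrac\eta2\,\nu(j).
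$$

So $\nu\psi_k$ is a probability law to which Lemma 2 applies.

*Step 3: Two models.* In both models, the terms of the last $m$ actions have marginal law $\nu$. The terms of the seed actions are zero unless stated otherwise.

- In $\mathcal M_0^R$ there is no confounding. The term $f_1$ has the Bernoulli law $G_0$ if $a_1=1$, and is zero otherwise.
- In $\mathcal M_1^R$, $f_1=0$. The term of a free action $\tilde A_k$ has conditional law $\nu\psi_k$ if $a_1=1$, and $\nu$ otherwise.

The first two moments of $\nu$ are $2/m$ and $6/m$, and all densities are at most $5/4$. It follows that all conditional second moments of $Y$ are below $16$. Dividing $Y$ by four therefore ensures Assumption 2. After this division, $\theta_1=0$ in $\mathcal M_1^R$, while in $\mathcal M_0^R$

$$
\theta_1=\frac{\omega h}8\ge\frac{\eta bd}{192K}>2\varepsilon.
$$

Now draw the function $R$ uniformly at random. A successful learner distinguishes the two mixtures, so the laws of its transcripts have total variation distance at least $1/3$. We bound this distance for the undivided outcome, which carries the same information.

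*Step 4: A fresh $R$ for each sample.* Suppose first that $R$ is redrawn for every sample, and fix an intervention. In both models, the free actions are then independent fair coins. The $X_k$ are independent of each other and of $A$. They have mean $b$ for $k\notin\tilde S$ and mean zero for $k\in\tilde S$.

If $a_1=-1$, the outcome has conditional law $\nu^m$ in both models. If $a_1=1$, its conditional laws are

$$
\nu^mG_0\quad\text{and}\quad \nu^m\,\mathbb E\Psi_m,\qquad\text{where }\Psi_k=\prod_{i\le k,\ i\notin\tilde S}\psi_i.
$$

The sequence $G_k\Psi_k$ is a martingale. At a step $k\notin\tilde S$ it does not change, by the definition of $\psi_k$. At a step $k\in\tilde S$, we have $\Psi_k=\Psi_{k-1}$ and $\mathbb E[G_k\mid X_{<k}]=G_{k-1}$. Therefore $\mathbb E[G_m\Psi_m]=G_0$. Since $G_m=1$ when $D_m=0$,

$$
\|\mathbb E\Psi_m-G_0\|=\|\mathbb E[(1-G_m)\Psi_m]\|\le6\kappa e^{6\kappa}P(D_m>0)\le P(D_m>0).
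$$

If $D_m>0$, then $\sum_kX_k<h\le bd/2$. This sum has mean at least $bd$, so Hoeffding's inequality gives

$$P(D_m>0)\le e^{-b^2d^2/(8m)}\le p:=e^{-b^2d^2/(4K)}.$$

One sample from either model therefore has the same law up to total variation $p$, under every allowed intervention. Coupling the samples one after another bounds the distance between adaptive transcripts of length $N$ by $Np$.

*Step 5: One $R$ for all samples.* Reveal each value of $R$ only when its seed first occurs. The process then agrees with that of Step 4 until a seed repeats. Every seed contains at least $d$ free fair coins, so a repeat has probability at most $\binom N22^{-d}$ in each model. As $2^{-d}\le p^2$, we obtain

$$\tfrac13\le Np+N^22^{-d}\le Np+(Np)^2.$$

This forces $Np\ge1/4$. ∎

### A.3 Proof of part (b)

Split the actions into a front $F=\{1,\dots,s\}$ and a back $B=\{s+1,\dots,K\}$. Write $x_F(a)=(1,a_F)$ and $\theta_F=(\theta_0,\dots,\theta_s)$.

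**The estimator.** In each round, draw $S\subseteq F$ with $|S|\le2s-K$ from a distribution specified below. Take three samples:

1. $(A,Y)$, with the actions in $S$ set by fair coins;
2. $(A',Y')$, with the actions in $F$ set to the values $A_F$ just observed;
3. $(A'',Y'')$, with the actions in $S\cup B$ set by fair coins.

Each experiment sets at most $s$ actions. Given $S$, the vectors $A$ and $A'$ have the same law, and so do $A_F$ and $A''_F$. Let $\beta=\sum_{k\in F\setminus S}\beta_k$, which depends only on the front actions. By (4),

$$
\mathbb E[(Y-Y')x_F(A)]=\mathbb E[\beta\,x_F(A)],\qquad
\mathbb E[Y''x_F(A'')]=M\theta_F+\mathbb E[\beta\,x_F(A)],
$$

where $M=\mathbb E[x_F(A)x_F(A)^\top]$. Thus

$$Z=Y''x_F(A'')-(Y-Y')x_F(A)$$

has mean $M\theta_F$. Also $\mathbb E[Y''A''_k]=\theta_k$ for $k\in B$.

Average over $n$ rounds to obtain $\bar Z$, $\hat M$ and the estimates $\hat\theta_k$ for $k\in B$. Put $\hat\theta_F=\hat M^{-1}\bar Z$. Assumption 2 gives

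$$
\mathbb E\|\hat M-M\|_{\mathrm{Frob}}^2\le\frac{(K+1)^2}n,\qquad
\mathbb E\|\bar Z-\hat M\theta_F\|_2^2\le\frac{16(K+1)}n,
$$

and $\mathbb E(\hat\theta_k-\theta_k)^2\le1/n$ for $k\in B$. By Markov's inequality, $n=CK^2/(\varepsilon\lambda_{\min}(M))^2$ rounds give $\|\hat\theta-\theta\|_1\le\varepsilon$ with probability at least $2/3$.

**The design.** The choice $S=\emptyset$ is allowed whenever $s\ge K/2$. Lemma 3 below gives $\lambda_{\min}(M)\ge e^{-C\sqrt K}$, which proves the first bound.

If $s>K/2$, cut $F$ into $r=\lceil s/(2s-K)\rceil$ consecutive blocks of size at most $2s-K$, and let $S$ be a uniformly random block. Fix $u=(u_0,\dots,u_s)$ and put $\rho^2=r\,u^\top Mu$. Whichever block is chosen, $u\cdot x_F(A)$ has $L^2$ norm at most $\rho$.

Let $T_i$ be the sum of $|u_k|$ over blocks $i,\dots,r$, with $T_{r+1}=0$. When block $i$ is randomized, its actions are fair coins independent of the earlier actions. The later blocks contribute at most $T_{i+1}$ in absolute value. Hence the coefficients in block $i$ have Euclidean norm at most $\rho+T_{i+1}$, and

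$$\rho+T_i\le(1+\sqrt K)(\rho+T_{i+1}).$$

Together with $|u_0|\le\rho+T_1$, this yields $\|u\|_2\le2(1+\sqrt K)^r\rho$. Therefore $\lambda_{\min}(M)\ge(4r)^{-1}(1+\sqrt K)^{-2r}$, which proves the second bound. ∎

## Appendix B: Proof of Theorem 2

Throughout, $\xi_1,\xi_2,\dots$ are independent signs with $P(\xi_k=1)=\eta$. Thus $\mathbb E\xi_k=-b$ and $\log\mathbb Ee^{t\xi_k}=\Lambda(t)$.

### B.1 Lemmas

**Lemma 3.** Under Assumption 1, every unit vector $u\in\mathbb R^{K+1}$ satisfies

$$\mathbb E(u\cdot x(A))^2\ge\exp\big(-2\sqrt{IK}-CK^{1/4}\big)$$

in the observational regime.

*Proof.* Every action vector has probability at least $\eta^K$, so we may assume that $K$ is large. If $\sum_{k\ge1}|u_k|\le1/4$, then $|u\cdot x|\ge1/2$ everywhere. Otherwise, at the cost of a factor $16K^2$, rescale so that $\max_{k\ge1}|u_k|=1$. Flipping the signs of actions preserves Assumption 1, so take $u_k\ge0$ for $k\ge1$.

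*Reduction to independent signs.* Fix $j$ and condition on $A_{<j}$. The remaining actions can be coupled with the $\xi_k$ so that $A_k\ge\xi_k$ for all $k\ge j$. They can also be coupled so that $-A_k\ge\xi_k$. Choose between these according to the sign of $u_0+\sum_{k<j}u_kA_k$. This gives, for every $y>0$,

$$
P(|u\cdot x(A)|\ge y)\ge P\Big(\sum_{k\ge j}u_k\xi_k\ge y\Big). \tag{5}
$$

*A bound at each scale.* For $\lambda>0$, put $t_k=\lambda u_k$ and

$$
q(\lambda)=\sum_{k=1}^K(-\Lambda(t_k))_+,\qquad v(\lambda)=\sum_{k=1}^Kt_k^2\Lambda''(t_k),\qquad e_j=\sum_{k\ge j}t_k\Lambda'(t_k).
$$

The function $\Lambda''$ decays exponentially, so $v\le CK$. Moreover $t\Lambda'(t)\ge-t_*$ for $t\ge0$, and $\Lambda'(t)\uparrow1$. For $\lambda\ge K^2$, it follows that $e_1\ge\lambda/2-Kt_*\ge1+2\sqrt v$. Let $j$ be the largest index with $e_j\ge1+2\sqrt v$. Then

$$e_{j+1}<1+2\sqrt v\le t_j+e_{j+1}.$$

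Let $H=\sum_{k>j}t_k\xi_k$, and tilt the signs by the density $\exp(H-\sum_{k>j}\Lambda(t_k))$. Under the tilted law, $H$ has mean $e_{j+1}$ and variance at most $v$. The event $|H-e_{j+1}|\le2\sqrt v$ therefore has tilted probability at least $3/4$. On this event the density is at most $e^{1+4\sqrt v+q}$. If in addition $\xi_j=1$, then $\sum_{k\ge j}t_k\xi_k\ge1$. Applying (5) with $y=1/\lambda$ gives

$$
\mathbb E(u\cdot x(A))^2\ge\frac{3\eta}{4e}\exp\Big(-2\log\lambda-q(\lambda)-4\sqrt{v(\lambda)}\Big). \tag{6}
$$

*Choice of scale.* We have $4\sqrt v\le K^{-1/4}v+4K^{1/4}$. Let $I'=\int_0^\infty t\Lambda''(t)\,dt<\infty$. Each nonzero $u_k$ contributes exactly $I$ to $\int_0^\infty q(\lambda)\,d\lambda/\lambda$ and $I'$ to $\int_0^\infty v(\lambda)\,d\lambda/\lambda$, whatever its size. Hence

$$\int_0^\infty(q+K^{-1/4}v)\,\frac{d\lambda}\lambda\le\Phi^2:=K(I+K^{-1/4}I').$$

The average of $2\varphi+(q+K^{-1/4}v)(K^2e^\varphi)$ over $\varphi\in[0,\Phi]$ is thus at most $2\Phi=2\sqrt{IK}+O(K^{1/4})$. Choose a $\varphi$ that does no worse than this average, and use $\lambda=K^2e^\varphi$ in (6). ∎

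**Lemma 4.** Let $r\ge1$. For every unit vector $u$, some intervention on at most $r$ actions gives

$$\mathbb E(u\cdot x(A))^2\ge cK^{-2}(1+b)^{-2K/r}.$$

*Proof.* Put $T_j=\sum_{k\ge j}|u_k|$ for $j\ge1$. As before, we may assume $T_1>1/4$. Let $j$ be the first of $1,1+r,1+2r,\dots$ with

$$T_j\ge(1+b)(1+1/K)\,T_{j+r}.$$

Then $j\le K$ and $T_j\ge T_1(1+b)^{-K/r}/e$.

Set the actions with indices in $[j,j+r)$ either all to the signs of their coefficients or all to the opposite signs. Earlier actions are unaffected, and later actions have means in $[-b,b]$. The two resulting means of $u\cdot x(A)$ therefore differ by at least

$$2\big(T_j-(1+b)T_{j+r}\big)\ge2T_j/(K+1).$$

One of them has absolute value at least $T_j/(K+1)$. ∎

**Lemma 5.** Suppose the propensities are known. Fix a distribution over interventions on at most $s-1$ actions, and let $M=\mathbb E[x(A)x(A)^\top]$ under this mixture. Then $CK^5/(\varepsilon^2\lambda_{\min}(M))$ samples suffice for accuracy $\varepsilon$.

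*Proof.* In each round, draw $(S,a_S)$ from the mixture and take a sample $(A,Y)$. For each $k\notin S$, take another sample $(A^k,Y^k)$ in which action $k$ is additionally set by a fair coin. Let

$$
Z=Yx(A)+\sum_{k\notin S}\Big(2\pi_k(A^k_k\mid A^k_{<k})\,Y^kx(A^k)-Yx(A)\Big).
$$

Given $(S,a_S)$, the weight $2\pi_k$ converts the law of $A^k$ into that of $A$. By (4), the $k$th summand has conditional mean $-\mathbb E[\beta_kx(A)\mid S,a_S]$. Thus $\mathbb EZ=M\theta$.

The weights are at most two, so Assumption 2 and Minkowski's inequality give $\mathbb E(u\cdot Z)^2\le9K^2u^\top Mu$ for every $u$. The matrix $M$ is known. After $n$ rounds, $\hat\theta=M^{-1}\bar Z$ satisfies

$$
\mathbb E\|\hat\theta-\theta\|_1^2\le\frac{9K^2(K+1)\operatorname{tr}M^{-1}}n\le\frac{9K^2(K+1)^2}{n\lambda_{\min}(M)}.
$$

Each round uses at most $K+1$ samples, and Markov's inequality finishes the proof. ∎

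For the lower bound, put $n=K-1$, choose positive weights $w_1,\dots,w_n$, and let $W_k=\sum_{i\le k}w_iA_i$. Give a free action $k\le n$ the mechanism

$$A_k=\xi_k\operatorname{sgn}(W_{k-1}),\qquad\operatorname{sgn}(0)=1. \tag{7}$$

**Lemma 6.** For any intervention $\mathrm{do}(a_S)$, we have $\mathbb EW_n^2\le\sum_{j=1}^n\mathbb E(Z_j)_+^2$, where

$$
Z_j=\sum_{\substack{j\le k\le n\\k\in S\cup\{j\}}}w_k+\sum_{\substack{j<k\le n\\k\notin S}}w_k\xi_k.
$$

*Proof.* Suppose $W_n\ne0$, and let $\sigma$ be its sign. Let $j\le n$ be the largest index with $\sigma W_{j-1}\le0$. Every free action $k>j$ has $\sigma A_k=\xi_k$. Hence $|W_n|\le Z_j$. ∎

### B.2 Proof of the upper bounds

Use Lemma 5 with the empty intervention. Lemma 3 then gives, for every $s\ge1$,

$$N^{\mathrm{obs}}\le\varepsilon^{-2}\exp\big(2\sqrt{IK}+CK^{1/4}\big). \tag{8}$$

For $s\ge2$, let $M_e$ be the second-moment matrix of $x(A)$ under an intervention $e$ on at most $s-1$ actions. By the minimax theorem, the best mixture of these interventions has smallest eigenvalue

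$$
\min_{\Sigma\succeq0,\ \operatorname{tr}\Sigma=1}\ \max_e\operatorname{tr}(\Sigma M_e)\ \ge\ \frac1{K+1}\min_{\|u\|_2=1}\max_eu^\top M_eu.
$$

The inequality follows by keeping the top eigenvector of $\Sigma$. Lemmas 4 and 5 now give

$$N^{\mathrm{obs}}\le\varepsilon^{-2}K^C(1+b)^{2K/(s-1)}. \tag{9}$$

Since $1+b=2-2\eta$, (8) and (9) imply all the upper bounds in Theorem 2.

### B.3 Proof of the lower bounds

The general bound is trivial if $K$ is bounded or $s>K/\log K$. So assume that $K$ is large and $s\le K/\log K$.

**Two models.** Use (7) for the first $n$ actions, and let $A_K$ have propensity $1/2$. Put $\kappa=\eta/(8\sum_kw_k)$, so that $|\kappa W_n|\le\eta/8$. In both models, $f_K$ has the marginal Laplace density $e^{-2|y|}$.

- In $\mathcal M_0$, all other terms vanish and there is no confounding.
- In $\mathcal M_1$, $f_k=\kappa w_kA_k$ for $k\le n$. When $A_K$ is free, the conditional law of $f_K$ is shifted by $-\kappa W_n$.

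The density ratio of this shift lies in $[e^{-\eta/4},e^{\eta/4}]$, and so within $\eta/2$ of one. Lemma 2 applies, and both assumptions hold.

The models produce the same data whenever $K\notin S$. In particular, they have the same observational distribution. When $K\in S$, their conditional outcome laws differ by the shift $\kappa W_n$, which has Kullback–Leibler divergence at most $2\kappa^2W_n^2$. Our weights will have sum at least one, so this is at most $W_n^2$. The chain rule and Pinsker's inequality yield

$$
N^{\mathrm{obs}}\ge\frac{2}{9\max_{|S|\le s,\,a_S}\mathbb EW_n^2}\qquad\text{whenever }2\varepsilon<\kappa w_1. \tag{10}
$$

**The first weights.** Put

$$\ell=\big\lceil8b^{-2}(1+2\sqrt I)(s+\sqrt K)\big\rceil,\qquad n'=n-\ell-1=(1-o(1))K.$$

Take $w_1=b\ell/2$ and $w_2=\dots=w_{\ell+1}=1$. In both constructions below, the later weights decrease from one and have sum at most $C\ell$. Hence $\kappa w_1\ge c$, which fixes $\varepsilon_0$.

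We will use the inequality $y_+^2\le\lambda^{-2}e^{\lambda y}$, valid for $\lambda>0$. For $t\ge0$, we have $-t\le\Lambda(t)\le-bt+t^2/2$. Taking $\lambda=b/2$ gives

$$
\mathbb E(Z_1)_+^2\le\frac4{b^2}\exp\Big(\frac{b^2\ell}4-\frac{3b^2\ell}8+bs\Big)\le\frac4{b^2}e^{-2\sqrt{IK}}. \tag{11}
$$

**Small experiments.** Let $s=o(\sqrt K)$, and take

$$w_k=\exp\big(\sqrt{I(n-k)}-\sqrt{In'}\big),\qquad\ell+1\le k\le n.$$

These weights have sum $O(\sqrt K)$, because $\sqrt{n'}-\sqrt{n'-i}\ge i/(2\sqrt{n'})$.

For $j\ge2$, choose $\lambda=t_*/w_j$. Then $\lambda w_k\le t_*$ for all $k\ge j$. Since $t-\Lambda(t)\le t_*$ on $[0,t_*]$,

$$
\mathbb E(Z_j)_+^2\le\frac{w_j^2}{t_*^2}\exp\Big((s+1)t_*+\sum_{k=j}^n\Lambda(t_*w_k/w_j)\Big). \tag{12}
$$

As $\Lambda(t_*)=0$, the right side is the same for all $2\le j\le\ell+1$. For $j\ge\ell+1$, put $r=n-j$. The sum in (12) equals $-Q(r)$, where

$$Q(r)=\sum_{i=0}^r-\Lambda\Big(t_*e^{-\sqrt I(\sqrt r-\sqrt{r-i})}\Big).$$

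All terms of $Q(r)$ are nonnegative. Writing $i=\lfloor y\sqrt r\rfloor$ and applying Fatou's lemma gives

$$
\liminf_{r\to\infty}\frac{Q(r)}{\sqrt r}\ge\int_0^\infty-\Lambda\big(t_*e^{-\sqrt I\,y/2}\big)\,dy=2\sqrt I.
$$

Thus $Q(r)\ge2\sqrt{Ir}-o(\sqrt K)$, uniformly over $0\le r\le K$. Since $w_j^2=\exp(2\sqrt{Ir}-2\sqrt{In'})$, the dependence on $r$ cancels in (12). With (11) and Lemma 6, we obtain

$$\mathbb EW_n^2\le\exp\big(-(2-o(1))\sqrt{IK}\big), \tag{13}$$

uniformly over the allowed interventions. By (10), this proves the first sharp lower bound.

**General experiments.** Fix $b'\in[b/2,b)$, and put

$$\gamma=\frac{b-b'}4,\qquad\delta=\frac{\log(1+b')}{s+1+\sqrt K},\qquad w_k=e^{-\delta(k-\ell-1)}\quad(k\ge\ell+1).$$

Extend this sequence beyond $n$, and let $T_j=\sum_{k=j}^\infty w_k$ for $j\ge2$. Then $T_2\le C\ell$, uniformly in $b'$. From $w_{k+1}\ge e^{-\delta}w_k$ we get $T_{j+s+1}\ge T_j/(1+b')$ and $w_j\le\delta T_j$. The latter implies $\sum_{k\ge j}w_k^2\le\delta T_j^2$.

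At most $s+1$ terms of $Z_j$ are deterministic, and the weights are nonincreasing from index two on. Therefore

$$
\mathbb EZ_j\le-b(T_j-T_{n+1})+(1+b)(T_j-T_{j+s+1})\le-2\gamma T_j+T_{n+1}.
$$

We always have $Z_j\le T_j$. There are two cases.

- If $T_{n+1}\le\gamma T_j$, Hoeffding's inequality gives $P(Z_j>0)\le e^{-\gamma^2/(2\delta)}$.
- Otherwise, $Z_j<T_{n+1}/\gamma\le T_2e^{-\delta n'}/\gamma$.

Lemma 6 and (11) now yield

$$
\mathbb EW_n^2\le CK^3\Big(e^{-\gamma^2/(2\delta)}+\gamma^{-2}e^{-2\delta n'}+e^{-2\sqrt{IK}}\Big).
$$

For $b'=b/2$, each of the three exponents is at most $-cK/(s+\sqrt K)$. With (10), this proves the general lower bound.

If $\sqrt K\ll s\ll K/\log K$, the middle term dominates and polynomial factors are negligible. Hence

$$\log N^{\mathrm{obs}}\ge(2-o(1))\frac Ks\log(1+b').$$

Letting $b'\uparrow b$ proves the second sharp lower bound. ∎

## Appendix C: Proof of Corollary 1

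For a unit vector $u\in\mathbb R^K$, the variance of $u\cdot A$ equals $\mathbb E(u_0+u\cdot A)^2$ with $u_0=-\mathbb E[u\cdot A]$. The vector $(u_0,u)$ has norm at least one, so Lemma 3 gives the lower bound.

For the upper bound, use the mechanism (7) with the weights leading to (13) for $s=1$, and make no intervention. These weights have Euclidean norm at least one, and $\operatorname{Var}W_n\le\mathbb EW_n^2$. ∎
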